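# How Stale May the Tracked Constraint Be? The Minimax Cost of the Network in Distributed Online Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dispatch algorithms track the aggregate constraint at every step, and their guarantees are multiplied by a power of the mixing time of the network. We ask how fresh this information has to be. We consider $N$ agents with adversarial convex costs and time-varying coupled inequality constraints, a horizon $T$, and feasible comparators of path length at most $p$ per agent. We give a first-order algorithm that acts on a stale price and corrects its state once the price is settled. Its dynamic regret is $O(N\sqrt{(1+p)T})$, independently of the network, and the network enters its constraint violation only through an additive term. Under Slater's condition, on every connected undirected graph of diameter $D\le T/2$, the minimax value of regret plus violation is

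$$\Theta\Big(N\sqrt{(1+p)T+\min\{(1+p)D^2,\;DT\}}\Big).$$

Without Slater's condition, this holds up to a logarithm. In particular, the aggregate constraint may be $\sqrt T$ steps old with no loss in order, and about $\sqrt T$ price updates suffice. If violations at different steps cannot cancel, a multiplicative network factor is unavoidable.

## 1 Introduction

In a microgrid, a generator learns its own cost immediately, but it learns the system imbalance only after messages have crossed a communication network. A basic model is

$$\min_{x_{i,t}\in\Omega_i}\ \sum_{t=1}^T\sum_{i=1}^N\big(a_{i,t}x_{i,t}^2+c_{i,t}x_{i,t}\big)\qquad\text{s.t.}\quad q_t-\sum_{i=1}^Nx_{i,t}\le0,\quad t=1,\dots,T,\tag{1.1}$$

where $q_t$ is the demand and $c_{i,t}$ is the linear cost coefficient net of the market price.

Zhou, Wang and Li (2025) study (1.1) and its convex generalization through *constraint tracking*. At every step, each agent sends its neighbors a multiplier and a running estimate of the aggregate constraint. This design raises a question that, to our knowledge, has not been asked:

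> How out of date can the tracked constraint be before the agents must do worse than a central dispatcher?

Known results suggest that any substantial delay is costly. In adversarial online learning, a feedback delay of $L$ steps raises the minimax regret from $\sqrt T$ to $\sqrt{LT}$. We show that dispatch behaves differently: delays of order $\sqrt T$ cost only a constant factor. We also determine the cost of longer delays.

### 1.1 Related works

For time-varying coupled constraints, Yi et al. (2020) obtain $O(\sqrt T)$ static regret with $O(T^{3/4})$ violation, or $O(\sqrt T)$ violation under Slater's condition. Their dynamic regret is linear in the path length $P_T$. Wang et al. (2023) treat unbalanced digraphs, with bounds proportional to the cube of the inverse mixing gap. Zhou, Wang and Li (2025) state $O(T^{3/4}+T^{1/4}P_T)$ regret and $O(T^{7/8}+\sqrt{TP_T})$ violation.

In a nonseparable model where agents exchange estimates of the whole decision vector, Pan et al. (2026a) report static bounds $O(T^c+\sqrt N\,T^{1-c}/(1-\tau))$ for $c\in(0,1)$, where $1-\tau$ is the spectral gap. Pan et al. (2026b) thin this communication randomly and obtain $O(T^{2/3})$. In the guarantees above, network-dependent constants multiply the leading power of $T$.

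For a central decision maker, Sinha and Vaze (2024) obtain $O(\sqrt T)$ static regret and $O(\sqrt T\log T)$ violation without Slater's condition, even when violations cannot cancel; see also Yu, Lee and Lee (2026). Supantha and Sinha (2025) treat arbitrary feasible comparator sequences. The rate $\sqrt{(1+P_T)T}$ is optimal already without constraints (Zhang, Lu and Zhou, 2018).

Delay has a multiplicative cost when all feedback is delayed (Weinberger and Ordentlich, 2002). So does the network when agents must learn a common decision (Wan et al., 2024). For long-term constraints with feedback delayed by $L$ steps, the regret bounds of Wang et al. (2021) and Liu, Xiao and Zhang (2022) contain $\sqrt{LT}$. Additive delay costs are familiar in stochastic problems (Joulani, György and Szepesvári, 2013). Our data are adversarial.

### 1.2 Our contributions

Let $L$ be the time the network needs to compute one average, and let $p$ bound the path length per agent.

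- **Regret independent of the network.** We obtain regret $O(N\sqrt{(1+p)T})$ and violation $\tilde O\big(N\sqrt{(1+p)T+\min\{(1+p)L^2,LT\}}\big)$ (Theorem 4.1). We assume neither Slater's condition, nor bounded multipliers, nor a common feasible point. Only sums of constraint values are communicated. Theorem 4.2 covers unknown $p$.
- **Matching lower bounds on every undirected graph.** The dependence on $N$, $T$, $p$ and the diameter is optimal, even among randomized algorithms with unlimited messages (Theorem 5.1 and Corollary 5.1). The network term already arises in (1.1).
- **The role of cancellation.** If surplus at one step cannot offset shortage at another, the network does have a multiplicative cost (Theorem 5.2).

### 1.3 Brief discussion

**Example 1.1.** Place $N\le T/2$ agents on a path, take a static comparator, and assume Slater's condition. The optimal regret plus violation per agent is $\Theta(\sqrt T+N)$. If violations cannot cancel, it is $\Omega(\sqrt{NT})$.

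**Example 1.2.** Suppose the network is fast but messages are expensive. Our algorithm keeps the centralized rate while aggregating the constraint only once every $\lceil\sqrt T\rceil$ steps (Remark 4.1).

### 1.4 Organization and notation

Section 2 sets up the problem, and Section 3 gives the algorithm. Sections 4 and 5 prove the upper and lower bounds.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_K$ for projection onto a closed convex set $K$, and $[\cdot]_+$ for the componentwise positive part. Vector inequalities are componentwise. We use repeatedly that $\|[a+b]_+\|\le\|[a]_+\|+\|[b]_+\|$. The notation $\tilde O$ hides one logarithm of $T$.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

At each step, the agents exchange messages once along the edges of a graph $G(t)$. Fix the number $n$ of constraints and a constant $C_1\ge1$.

**Definition 2.1.** The network has *latency at most $L$* if the following task can be completed in $L$ exchanges, from any starting step, with at most $n$ numbers per link and exchange. Each agent $i$ starts with $\zeta_i\in\mathbb R^n$, where $\|\zeta_i\|\le TC_1$. All agents end with the same vector $\hat\zeta$, which satisfies

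$$\hat\zeta\ge\bar\zeta:=\frac1N\sum_i\zeta_i,\qquad\|\hat\zeta-\bar\zeta\|\le\frac1T.\tag{2.1}$$

**Lemma 2.1.**

(i) *A fixed connected undirected graph of diameter $D$ has latency at most $2D$.*

(ii) *Suppose the digraphs $G(t)$ carry doubly stochastic weight matrices $A(t)$. Suppose every entry of every product $A(s+\ell-1)\cdots A(s)$ is within $\hat C\tau^\ell$ of $1/N$, where $\hat C\ge1$ and $0<\tau<1$. Then the latency is at most $2\ell_0$, where*

$$\ell_0=\big\lceil(1-\tau)^{-1}\ln(2\sqrt nN\hat CC_1T^2)\big\rceil.$$

*Proof.* (i) Sum along a fixed breadth-first spanning tree, and broadcast the average from its root.

(ii) After $\ell_0$ averaging steps, every coordinate at every agent is within $N\hat C\tau^{\ell_0}TC_1\le1/(\sqrt nT)$ of its mean. Next, take coordinatewise maxima with in-neighbors for $\ell_0$ steps. Since $\hat C\tau^{\ell_0}<1/N$, the corresponding matrix product is positive. Hence every agent obtains the global maximum, which satisfies (2.1). ∎

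The hypothesis of (ii) holds for uniformly jointly strongly connected graphs with doubly stochastic weights that are bounded below on edges and self-loops (Nedić and Ozdaglar, 2009, Proposition 1). This is the network model of Zhou, Wang and Li (2025).

### 2.2 Problem formulation

At step $t$, agent $i$ chooses $x_{i,t}\in\Omega_i\subset\mathbb R^{d_i}$. It then observes its own $f_{i,t}:\Omega_i\to\mathbb R$ and $g_{i,t}:\Omega_i\to\mathbb R^n$, and communicates. With $\Omega=\prod_i\Omega_i$, the problem at step $t$ is

$$\min_{x\in\Omega}\ f_t(x):=\sum_if_{i,t}(x_i)\qquad\text{s.t.}\quad g_t(x):=\sum_ig_{i,t}(x_i)\le0.\tag{2.2}$$

**Assumption 2.1.** The network has latency at most $L$, where $1\le L\le T$ is an integer.

**Assumption 2.2.** Each $\Omega_i$ is compact and convex, with diameter at most $1$. Problem (2.2) is feasible for each $t$.

**Assumption 2.3.** The functions $f_{i,t}$ and the components of $g_{i,t}$ are convex and differentiable. On $\Omega_i$ they satisfy $\|\nabla f_{i,t}\|\le1$, $\|\nabla g_{i,t}\|\le1$ and $\|g_{i,t}\|\le C_1$.

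The unit bounds are a normalization. For diameter $R$ and gradient bound $C_2$, divide path lengths by $R$ and multiply our guarantees by $RC_2$. The constant $C_1$ matters only in Lemma 2.1(ii).

**Definition 2.2.** A sequence $u=(u_t)$ in $\Omega$ is *feasible* if $g_t(u_t)\le0$ for all $t$. Define

$$Reg_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad Vio_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,$$

$$p(u)=\frac1N\sum_{t=2}^T\sum_{i=1}^N\|u_{i,t}-u_{i,t-1}\|.$$

For a sequence $x^*$ of minimizers of (2.2), $Reg_T(x^*)$ and $Vio_T$ are the criteria of Zhou, Wang and Li (2025), and $P_T=Np(x^*)$. For every feasible $u$ and every $x\in\Omega$,

$$|f_t(x)-f_t(u_t)|\le N,\qquad\|[g_t(x)]_+\|\le\|g_t(x)-g_t(u_t)\|\le N.\tag{2.3}$$

We say that *Slater's condition holds with margin $\varepsilon>0$* if some $\hat x\in\Omega$ satisfies $g_t(\hat x)\le-\varepsilon N\mathbf 1$ for all $t$. We assume this only where stated.

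## 3 Algorithm design

We first explain where the usual loss comes from. With dual step size $\sigma$, a price that is $L$ steps old can be wrong by $\sigma L$. Charging this error at every step costs $\sigma LT$, while the violation is of order $1/\sigma$. Balancing the two gives $\sqrt{LT}$.

To avoid this charge, we divide time into blocks of $L$ steps, the last possibly shorter. Within a block, each agent uses a provisional price $\lambda$. It plays an *anchor* $w_i$ plus a local *correction* $v_{i,t}$, which is continually pulled toward zero. When the aggregate constraint of the block arrives, the price is *settled* at $\lambda^+$. The anchor is then updated as if $\lambda^+$ had applied throughout the block.

Let $\alpha$ be the primal step size and $\Delta=\|\lambda^+-\lambda\|$. We will show that using the wrong price costs only $\alpha L^2\Delta^2$ per agent and block, whereas the dual update gives back $\Delta^2/(2\sigma)$. The delay therefore disappears from the analysis when $2\alpha\sigma L^2\le1$. Step sizes of order $T^{-1/2}$ allow $L$ of order $\sqrt T$.

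We run two independent copies of the following procedure, one on the odd blocks and one on the even blocks. Each copy communicates while the other plays.

---

**Algorithm 1. Dispatch with delayed settlement (one copy).**

**Input:** positive sequences $\alpha_m,\sigma_m,\Lambda_m$, $m\ge0$, with

$$2\sigma_mL\le\Lambda_m.\tag{3.1}$$

Put $\Gamma_m=1+2\Lambda_m$, and let $\mathbb B_i\subset\mathbb R^{d_i}$ be the closed ball of radius $2$ about zero. Start with $m=0$, $\lambda=0$ and arbitrary $w_i\in\Omega_i$.

For each block $I$ of this copy, every agent $i$ does the following.

1. Set $v_{i,s}=0$, where $s=\min I$.
2. For each $t\in I$, put $y_{i,t}=w_i+v_{i,t}$ and play $x_{i,t}=P_{\Omega_i}(y_{i,t})$. Let $\nu_{i,t}$ be the unit vector along $y_{i,t}-x_{i,t}$, or zero if these points coincide. Define
$$h_{i,t}(\mu)=\nabla f_{i,t}(x_{i,t})+\nabla g_{i,t}(x_{i,t})^\top\mu+\Gamma_m\nu_{i,t},$$
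and update
$$v_{i,t+1}=P_{\mathbb B_i}\Big[\tfrac{L}{L+1}\big(v_{i,t}-\alpha_mh_{i,t}(\lambda)\big)\Big].$$
3. During the next $L$ steps, aggregate $\zeta_i=\sum_{t\in I}g_{i,t}(x_{i,t})$ to obtain $\hat\zeta$.
4. Settle the block:
$$\lambda^+=[\lambda+\sigma_m\hat\zeta]_+,\qquad w_i^+=P_{\Omega_i}\Big[w_i-\frac{\alpha_m}5\sum_{t\in I}h_{i,t}(\lambda^+)\Big].$$
5. Set $w_i\leftarrow w_i^+$. If $\|\lambda^+\|<\Lambda_m$, set $\lambda\leftarrow\lambda^+$. Otherwise set $\lambda\leftarrow0$ and $m\leftarrow m+1$.

---

All agents hold the same $\lambda$ and $m$. The blocks that a copy plays with a given $m$ form its *epoch* $m$. The epoch is *completed* if step 5 increases $m$. For the analysis, we settle the last block of each copy with $\hat\zeta=\bar\zeta$, which affects no decision.

**Remark 3.1.** Since $h_{i,t}$ is affine, an agent needs only running sums of its coefficients. Its memory does not grow with $L$.

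**Remark 3.2.** Several ingredients are borrowed. Interleaved copies come from Weinberger and Ordentlich (2002), and communicating one block's data during the next appears in Wan et al. (2024). The term $\Gamma_m\nu_{i,t}$ follows the constraint-set reduction of Cutkosky and Orabona (2018). The doubling thresholds used below are a discrete counterpart of the exponential potential of Sinha and Vaze (2024).

Cancelling errors against squared increments is the mechanism of optimistic methods (Rakhlin and Sridharan, 2013), and is related to the analysis of Yu and Neely (2020). Hsieh et al. (2022) use an extrapolation step larger than the update step under delays. The new ingredient is Lemma 4.2, in which only the late part of the gradient pays for the delay, and pays quadratically.

## 4 Theoretical analysis

Assumptions 2.1–2.3 and condition (3.1) hold throughout this section. Within an epoch, we omit the index $m$.

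**Lemma 4.1.** *Every settled price satisfies $\|\lambda^+\|\le2\Lambda$. If $E$ is the set of steps of an epoch, then*

$$\Big\|\Big[\sum_{t\in E}g_t(x_t)\Big]_+\Big\|\le\frac{2N\Lambda}\sigma.$$

*Proof.* By (2.1) and (2.3), $\|[\hat\zeta]_+\|\le L+1/T\le2L$. Also $0\le\lambda^+\le\lambda+\sigma[\hat\zeta]_+$ and $\|\lambda\|<\Lambda$. So (3.1) gives the first claim.

For the second, sum $\bar\zeta\le\hat\zeta\le(\lambda^+-\lambda)/\sigma$ over the blocks of the epoch, whose initial price is zero. ∎

**Lemma 4.2.** *Fix an agent, omit its index from its variables, and fix a block $I$ with first step $s$. For arbitrary $u_t\in\Omega_i$, $t\in I$, put*

$$\pi=\sum_{t,\,t+1\in I}\|u_{t+1}-u_t\|,\qquad\Delta=\|\lambda^+-\lambda\|,\qquad b_t=\nabla f_{i,t}(x_t)+\nabla g_{i,t}(x_t)^\top\lambda^+.$$

*Then*

$$\sum_{t\in I}\langle b_t,x_t-u_t\rangle\le\frac5{2\alpha}\big(\|w-u_s\|^2-\|w^+-u_s\|^2\big)+\frac{6\pi}\alpha+2\alpha\Gamma^2|I|+\min\{\alpha L^2\Delta^2,\,4|I|\Delta\}.$$

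*Proof.* Lemma 4.1 gives $\|b_t\|\le\Gamma$, and the projection property gives $\langle\nu_t,x_t-u_t\rangle\ge0$. Hence

$$\langle h_t(\lambda^+),y_t-u_t\rangle-\langle b_t,x_t-u_t\rangle=\langle b_t,y_t-x_t\rangle+\Gamma\|y_t-x_t\|+\Gamma\langle\nu_t,x_t-u_t\rangle\ge0.$$

Define $\delta=\|w^+-w\|$ and $e_t=(w^+-w)+(u_t-u_s)$. Since $\Omega_i$ has diameter at most $1$,

$$e_t\in\mathbb B_i,\qquad\|e_t\|^2\le2\delta^2+2\pi.\tag{4.1}$$

Moreover, $y_t-u_t=(v_t-e_t)+(w^+-u_s)$. It therefore suffices to bound $Z_1+Z_2+Z_3$, where

$$Z_1=\sum_{t\in I}\langle h_t(\lambda),v_t-e_t\rangle,\quad Z_2=\sum_{t\in I}\langle h_t(\lambda^+)-h_t(\lambda),v_t-e_t\rangle,\quad Z_3=\Big\langle\sum_{t\in I}h_t(\lambda^+),w^+-u_s\Big\rangle.$$

*The correction.* The point $v_{t+1}$ minimizes over $\mathbb B_i$ the $(1/\alpha)$-strongly convex function

$$v\mapsto\langle h_t(\lambda),v\rangle+\frac{\|v-v_t\|^2}{2\alpha}+\frac{\|v\|^2}{2\alpha L}.$$

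Comparison with $e_t$ gives

$$\langle h_t(\lambda),v_{t+1}-e_t\rangle\le\frac{\|v_t-e_t\|^2-\|v_{t+1}-e_t\|^2-\|v_{t+1}-v_t\|^2}{2\alpha}+\frac{\|e_t\|^2-\|v_{t+1}\|^2}{2\alpha L}.$$

Since $\|h_t(\lambda)\|\le2\Gamma$, we also have

$$\langle h_t(\lambda),v_t-v_{t+1}\rangle\le2\alpha\Gamma^2+\frac{\|v_{t+1}-v_t\|^2}{2\alpha}.$$

Add these inequalities and sum over $I$, telescoping as in Zinkevich (2003). The ball $\mathbb B_i$ has diameter $4$, so

$$\|v_{t+1}-e_{t+1}\|^2-\|v_{t+1}-e_t\|^2\le8\|u_{t+1}-u_t\|.$$

Because $v_s=0$, we have $\|v_s-e_s\|=\delta$ and $\sum_{t\in I}\|v_{t+1}\|^2\ge\sum_{t\in I}\|v_t\|^2$. Thus

$$Z_1\le\frac{\delta^2+8\pi}{2\alpha}+2\alpha\Gamma^2|I|+\frac1{2\alpha L}\sum_{t\in I}\big(\|e_t\|^2-\|v_t\|^2\big).\tag{4.2}$$

*The price revision.* We have $\|h_t(\lambda^+)-h_t(\lambda)\|\le\Delta$, so $Z_2\le\Delta\sum_{t\in I}(\|v_t\|+\|e_t\|)$. This is at most $4|I|\Delta$. Alternatively, we can apply $\Delta z\le z^2/(2\alpha L)+\alpha L\Delta^2/2$ to each of the at most $2L$ terms. Together, the two estimates imply

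$$Z_2\le\frac1{2\alpha L}\sum_{t\in I}\big(\|v_t\|^2+\|e_t\|^2\big)+\min\{\alpha L^2\Delta^2,\,4|I|\Delta\}.\tag{4.3}$$

*The anchor.* The point $w^+$ minimizes $\langle\sum_th_t(\lambda^+),\cdot\rangle+\frac5{2\alpha}\|\cdot-w\|^2$ over $\Omega_i$. Hence

$$Z_3\le\frac5{2\alpha}\big(\|w-u_s\|^2-\|w^+-u_s\|^2-\delta^2\big).\tag{4.4}$$

Now add (4.2)–(4.4). The terms $\|v_t\|^2$ cancel. By (4.1), the terms $\|e_t\|^2$ contribute at most $(2\delta^2+2\pi)/\alpha$. The coefficient of $\delta^2/\alpha$ is then $\frac12+2-\frac52=0$, and that of $\pi/\alpha$ is $6$. ∎

**Lemma 4.3.** *Let $J$ be a union of successive blocks of one copy, all in epoch $m$. Let $\lambda'$ be its first provisional price and $\lambda''$ its last settled price. Let $\lambda_t^+$ be the settled price of the block containing $t$. For a sequence $u$ in $\Omega$, let $p_J$ be its path length per agent between $\min J$ and $\max J$. Then*

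$$\frac1N\sum_{t\in J}\Big(f_t(x_t)-f_t(u_t)-\langle\lambda_t^+,g_t(u_t)\rangle\Big)+\frac{\|\lambda''\|^2-\|\lambda'\|^2}{2\sigma_m}\le\Psi_m(p_J),\tag{4.5}$$

*where*

$$\Psi_m(z)=\frac{5+22z}{2\alpha_m}+2\alpha_m\Gamma_m^2T+2\Lambda_m+\begin{cases}0,&2\alpha_m\sigma_mL^2\le1,\\8\sigma_mLT,&\text{otherwise.}\end{cases}$$

*Proof.* Consider a block $I\subset J$. Since $\lambda^+\ge0$, convexity gives

$$\frac1N\sum_{t\in I}\Big(f_t(x_t)-f_t(u_t)-\langle\lambda^+,g_t(u_t)\rangle\Big)+\langle\lambda^+,\bar\zeta\rangle\le\frac1N\sum_i\sum_{t\in I}\langle b_{i,t},x_{i,t}-u_{i,t}\rangle.\tag{4.6}$$

The dual update satisfies $\langle\lambda^+,\lambda^+-\lambda-\sigma\hat\zeta\rangle=0$. With (2.1) and Lemma 4.1, this yields

$$\langle\lambda^+,\bar\zeta\rangle\ge\frac{\|\lambda^+\|^2-\|\lambda\|^2+\Delta^2}{2\sigma}-\frac{2\Lambda}T.\tag{4.7}$$

Insert (4.7) and Lemma 4.2 into (4.6), and sum over the at most $T$ blocks of $J$.

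Let $P_i$ be the path length of $u_i$ between $\min J$ and $\max J$. The anchor terms of agent $i$ telescope to at most $\frac5{2\alpha}(1+2P_i)$, because $\|w-\cdot\|^2$ is $2$-Lipschitz on $\Omega_i$ for $w\in\Omega_i$. Its terms $6\pi/\alpha$ sum to at most $6P_i/\alpha$. Averaging over $i$ gives $(5+22p_J)/(2\alpha)$.

The remaining contribution of a block, apart from $2\alpha\Gamma^2|I|+2\Lambda/T$, is

$$\min\{\alpha L^2\Delta^2,\,4|I|\Delta\}-\frac{\Delta^2}{2\sigma}.$$

This is nonpositive if $2\alpha\sigma L^2\le1$. In all cases it is at most $8\sigma|I|^2\le8\sigma L|I|$. ∎

For a feasible $u$ and the set $E$ of steps of epoch $m$, put $r_m=\frac1N\sum_{t\in E}(f_t(x_t)-f_t(u_t))$. Taking $J=E$ in (4.5) gives

$$r_m\le\Psi_m(p_E)-\frac{\Lambda_m^2}{2\sigma_m}\,\mathbf 1\{\text{epoch }m\text{ is completed}\}.\tag{4.8}$$

We choose the parameters so that the negative term of a completed epoch pays for the next epoch.

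**Theorem 4.1.** *Let $0\le p\le T-1$, and suppose some feasible sequence has path length per agent at most $p$. Put*

$$S_0=\sqrt{(1+p)T},\qquad W=\sqrt{(1+p)T+\min\{(1+p)L^2,\,LT\}}.$$

*For any $S\in[S_0,W]$, run Algorithm 1 with*

$$\Lambda_m=\frac{2^mS}W,\qquad\alpha_m=\frac{1+p}{2^mS},\qquad\sigma_m=\frac{\Lambda_m}{200W}.$$

*Then, for every feasible $u$ with $p(u)\le p$,*

$$Reg_T(u)\le64NS,\qquad Vio_T\le800NW\log_2(4+T/S).$$

*If Slater's condition holds with margin $\varepsilon$, which need not be known, then also*

$$Vio_T\le800NW\log_2\Big(2+\frac{8W}{\varepsilon S}\Big).$$

*Proof.* Since $L\le T$, we have $W\ge L\ge1$, so (3.1) holds. Since $S\le W$, we have $\Gamma_m\le3\cdot2^m$. For $z\le p$, the first three terms of $\Psi_m(z)$ are therefore at most $11\cdot2^mS$, $18\cdot2^mS$ and $2\cdot2^mS$.

If $(1+p)L^2\le LT$, then $2\alpha_m\sigma_mL^2=(1+p)L^2/(100W^2)\le1$, and the fourth term vanishes. Otherwise $LT\le W^2$, and the fourth term is at most $2^mS/25$. Thus

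$$\Psi_m(z)\le32\cdot2^mS,\qquad\frac{\Lambda_m^2}{2\sigma_m}=100\cdot2^mS.\tag{4.9}$$

Suppose a copy completes exactly $M$ epochs. By (2.3), (4.8) and (4.9),

$$-T\le\sum_mr_m\le-64S(2^M-1)+32S\,2^M=32S(2-2^M).$$

The right side is at most $32S$. Adding the two copies proves the regret bound.

The same display gives $M+1\le\log_2(4+T/S)$. By Lemma 4.1, each of the at most $M+1$ epochs of the copy contributes at most $400NW$ to the violation. This proves the first violation bound.

Now assume Slater's condition, and suppose an epoch with $\Lambda_m\ge2/\varepsilon$ is completed. Take its last block whose provisional price has norm at most $\Lambda_m/2$, and let $J$ run from this block to the end of the epoch. Every settled price in $J$ has norm greater than $\Lambda_m/2$. Hence

$$-\langle\lambda_t^+,g_t(\hat x)\rangle\ge\varepsilon N\|\lambda_t^+\|\ge N\qquad(t\in J).$$

Apply (4.5) with $u_t=\hat x$. Its sum is nonnegative by (2.3), and its price term is at least $\frac34\cdot100\cdot2^mS$. This contradicts $\Psi_m(0)\le32\cdot2^mS$.

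So either $M=0$ or $2^{M-1}S/W<2/\varepsilon$. In both cases $M+1\le\log_2(2+8W/(\varepsilon S))$. ∎

**Remark 4.1.** With $S=S_0$, the regret bound does not involve the network at all. With $S=W$ and a constant Slater margin, both criteria are $O(NW)$.

Any network of latency at most $\lceil\sqrt T\rceil$ may be run with $L=\lceil\sqrt T\rceil$. Then $W\le\sqrt5\,S_0$, and there are at most $\lceil\sqrt T\rceil$ aggregations. On a fixed undirected graph, each edge of a spanning tree carries only two vectors per aggregation.

The next result needs no bound on the path length.

**Theorem 4.2.** *Let $\kappa\in(0,\frac12]$ and $H=T+L^2$. Run Algorithm 1 with*

$$\alpha_m=T^{-\kappa},\qquad\sigma_m=\frac{T^\kappa}{230H},\qquad\Lambda_m=2^m\sqrt{T/H}.$$

*Then, for every feasible $u$,*

$$Reg_T(u)\le N\big(46T^{1-\kappa}+22T^\kappa p(u)\big),\qquad Vio_T\le4200N\sqrt{(T+L^2)\big(T^{1-\kappa}+p(u)\big)}.$$

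*Proof.* Since $T^\kappa\le\sqrt T$ and $L\le\sqrt H$, both (3.1) and $2\alpha_m\sigma_mL^2\le1$ hold. Put $S=T^{1-\kappa}\ge T^\kappa$. Using $\Gamma_m\le3\cdot2^m$, we get

$$\Psi_m(z)\le23\cdot4^mS+11T^\kappa z,\qquad\frac{\Lambda_m^2}{2\sigma_m}=115\cdot4^mS.$$

The epochs of one copy span disjoint time intervals. If $M$ of them are completed, (2.3) and (4.8) give

$$-T\le\sum_mr_m\le\tfrac{23}3S(4-4^M)+11T^\kappa p(u).$$

This proves the regret bound. It also gives $4^M\le5\big(T^\kappa+T^{2\kappa-1}p(u)\big)$. By Lemma 4.1, the copy contributes at most

$$\sum_{m=0}^M\frac{2N\Lambda_m}{\sigma_m}\le920N\,2^MT^{-\kappa}\sqrt{TH}\le920\sqrt5\,N\sqrt{H\big(T^{1-\kappa}+p(u)\big)}$$

to the violation. Adding the two copies completes the proof. ∎

**Remark 4.2.** Let $L\le\sqrt T$. With $\kappa=\frac14$, Theorem 4.2 gives the rates stated by Zhou, Wang and Li (2025), now with constants independent of the graph. We do not rely on their theorem, whose proof bounds $\sum_tt^{2\kappa_2-\kappa_1}$ by a multiple of $T^{1-2\kappa_2+\kappa_1}$ although this sum has order $T^{1+2\kappa_2-\kappa_1}$. With $\kappa=\frac12$, we obtain, for $Vio_T$, the rates of the centralized first-order method of Supantha and Sinha (2025).

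## 5 Lower bounds

In this section, algorithms may know the graph, share randomness and send unlimited messages. The only restriction is that information travels one edge per step. Our instances satisfy Assumptions 2.2–2.3 with $d_i=n=1$ and $C_1=N$.

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. We use Khintchine's inequality in the form $\mathbb E|\xi_1+\dots+\xi_k|\ge\sqrt{k/2}$ (Szarek, 1976). Each proof bounds an average over the signs, so some fixed instance attains the bound.

**Theorem 5.1.** *Fix a connected undirected graph with $N\ge2$ nodes and diameter $D\le T$, and let $0\le p\le T-1$. For every algorithm, the following hold on instances with Slater margin $\frac14$.*

(i) *Some instance of (1.1) has a sequence of minimizers $x^*$ with $p(x^*)\le p$ and*

$$\mathbb E\big[Reg_T(x^*)+Vio_T\big]\ge\frac N{500}\sqrt{\min\{(1+p)D^2,\,DT\}}.$$

(ii) *Some instance has a feasible $u$ with $p(u)\le p$ and $\mathbb E\,Reg_T(u)\ge\frac N6\sqrt{(1+p)T}$. This also holds for a central dispatcher.*

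*Proof.* (i) Put $\ell=\lceil D/2\rceil$, and take two nodes at distance $D$. Every node is at distance at least $\ell$ from one of them. So one of the two, called $o$, is at distance at least $\ell$ from every node of a set $F$ with $|F|\ge N/2$. The nodes of $F$ will be generators, and $o$ will hold the demand.

Let $K=\min\{\lfloor1+p\rfloor,\lfloor T/\ell\rfloor\}$ and $\rho=1/(16\sqrt K)$. Define

$$\theta_k=\frac{1+\xi_k}4,\qquad c_1=\frac12,\qquad c_{k+1}=c_k+\rho\,\xi_k\mathbf 1\{|c_k-\tfrac12|\le\tfrac18\}.$$

Then $(c_k)$ is a martingale with values in $[\frac14,\frac34]$. By Chebyshev's inequality,

$$\Pr\big(|c_k-\tfrac12|>\tfrac18\big)\le64\rho^2K=\tfrac14\qquad(k\le K).\tag{5.1}$$

Let $\Omega_i=[0,1]$ for $i\in F$, and $\Omega_i=\{0\}$ otherwise. Divide the first $K\ell$ steps into periods $J_1,\dots,J_K$ of length $\ell$. For $t\in J_k$, set

$$f_{i,t}(x)=c_kx,\quad g_{i,t}(x)=-x\quad(i\in F),\qquad g_{o,t}=|F|\theta_k.$$

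All other functions are zero. After step $K\ell$, use the cost coefficient $c_{K+1}$ and the demand $|F|\theta_K$.

Full generation is a Slater point with margin $\frac14$. Sharing the demand equally among the generators gives minimizers with $p(x^*)\le(K-1)/2\le p$.

Let $X_t=\sum_{i\in F}x_{i,t}$ and $U=\sum_tg_t(x_t)$. Since $Vio_T=[U]_+\ge c_{K+1}U$,

$$Reg_T(x^*)+Vio_T\ge\sum_{k=1}^K\sum_{t\in J_k}(c_{K+1}-c_k)\big(|F|\theta_k-X_t\big).\tag{5.2}$$

The steps after $K\ell$ contribute zero here, because their cost coefficient is $c_{K+1}$.

During $J_k$, only the data of node $o$ depend on $\xi_k$, and they cannot influence a decision in $F$ before the period ends. So for $t\in J_k$, the value $X_t$ is determined by $\xi_1,\dots,\xi_{k-1}$ and the algorithm's randomness. The martingale property gives $\mathbb E[(c_{K+1}-c_k)X_t]=0$. On the other hand, (5.1) gives

$$\mathbb E[(c_{K+1}-c_k)\theta_k]=\tfrac14\mathbb E[(c_{k+1}-c_k)\xi_k]\ge\tfrac3{16}\rho.$$

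The right side of (5.2) therefore has mean at least

$$\tfrac3{16}\rho\,|F|\ell K\ge\tfrac3{1024}ND\sqrt K.$$

Since $K\ge\frac12\min\{1+p,T/D\}$, the claim follows.

(ii) This is the standard construction (Zhang, Lu and Zhou, 2018). Take $K=\lfloor1+p\rfloor$ periods of length $\ell=\lfloor T/K\rfloor$. Let $\Omega_i=[0,1]$ and $g_{i,t}\equiv-1$. Let $f_{i,t}(x)=\xi_tx$ within the periods, and $f_{i,t}=0$ afterward.

Every algorithm has expected cost zero. Let $u$ use the better endpoint in each period and stay fixed afterward. Then $p(u)\le K-1\le p$, and

$$\mathbb E\,Reg_T(u)\ge\tfrac12NK\sqrt{\ell/2}\ge\tfrac14N\sqrt{KT}\ge\tfrac16N\sqrt{(1+p)T}.\qquad∎$$

**Corollary 5.1.** *Fix a connected undirected graph of diameter $1\le D\le T/2$, and let $0\le p\le T-1$. Consider all instances satisfying Assumptions 2.2–2.3, with any $C_1$, that have Slater margin $\frac14$. Then, with absolute constants,*

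$$\inf_{\text{algorithms}}\ \sup_{\substack{\text{instances},\\u\text{ feasible},\ p(u)\le p}}\mathbb E\big[Reg_T(u)+Vio_T\big]=\Theta\Big(N\sqrt{(1+p)T+\min\{(1+p)D^2,\,DT\}}\Big).$$

*This has the centralized order exactly when $D=O(\max\{\sqrt T,\,1+p\})$. Without Slater's condition, the displayed formula holds up to a factor $O(\log T)$.*

*Proof.* Apply Theorem 4.1 with $L=2D$ and $S=W$, and take the larger of the two bounds in Theorem 5.1. ∎

**Remark 5.1.** For schedules fixed in advance, the number of aggregations in Remark 4.1 is also optimal up to a logarithm. If messages are sent at only $k$ steps, some stretch of $\ell\ge T/(k+1)$ steps has no exchange before its last decision. Make all functions zero before this stretch. From then on, use the construction in (i) with $K=1$ and with $F$ containing every node except $o$. Against a static comparator, this gives $\mathbb E[Reg_T+Vio_T]=\Omega(NT/(k+1))$.

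Finally, we show that the additive law depends on cancellation in the definition of $Vio_T$. Let $Vio_T^+=\sum_t\|[g_t(x_t)]_+\|$. The proof adapts the repeated-sign construction used for delayed and decentralized learning (Weinberger and Ordentlich, 2002; Wan et al., 2024).

**Theorem 5.2.** *Consider a path with $N=3\ell$ nodes, where $\ell\le T$. For every algorithm, there are an instance with Slater margin $\frac13$ and a constant feasible sequence $u$ such that*

$$\mathbb E\big[Reg_T(u)+Vio_T^+\big]\ge\tfrac1{84}N\sqrt{NT}.$$

*Proof.* Use $K=\lfloor T/\ell\rfloor$ periods of length $\ell$. The first $\ell$ nodes are flexible loads, and the last $\ell$ are generators, all with $\Omega_i=[0,1]$. The middle nodes have $\Omega_i=\{0\}$ and zero functions. In period $k$, set

$$\text{loads: }\ f_{i,t}(x)=-\big(\tfrac12+\tfrac{\xi_k}4\big)x,\quad g_{i,t}(x)=x;\qquad\text{generators: }\ f_{i,t}(x)=\tfrac x2,\quad g_{i,t}(x)=-x.$$

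After the last period, replace $\xi_k$ by zero. Full generation with zero consumption is a Slater point with margin $\frac13$.

Let $Y_t$ and $X_t$ be the total consumption and generation. Since $\frac12+\frac{\xi_k}4\in[0,1]$,

$$f_t(x_t)+[g_t(x_t)]_+=-\big(\tfrac12+\tfrac{\xi_k}4\big)Y_t+\tfrac12X_t+[Y_t-X_t]_+\ge-\tfrac14\xi_kX_t.$$

The generators cannot learn $\xi_k$ during period $k$, so the right side has mean zero.

Setting all loads and generators to $0$ is feasible, and so is setting them all to $1$. The better of these two choices has total cost $-\frac{\ell^2}4[\sum_k\xi_k]_+$. Hence

$$\mathbb E\big[Reg_T(u)+Vio_T^+\big]\ge\frac{\ell^2}8\sqrt{K/2}\ge\frac{\ell\sqrt{\ell T}}{16}\ge\frac{N\sqrt{NT}}{84}.\qquad∎$$

## 6 Conclusions

Under the long-term violation criterion, the aggregate constraint need not be tracked in real time. With delayed settlement it may be $\sqrt T$ steps old at no loss in order, and Corollary 5.1 gives the cost of larger diameters. For reliability criteria that count every shortage separately, Theorem 5.2 rules out such a guarantee.

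The algorithm uses the horizon, a latency bound and the normalizing constants, and its optimal tuning also uses $p$. We have not optimized the numerical constants or tested the method on data. Three questions remain open here:

- Can the optimal rate be reached without knowing $p$?
- Is the logarithm necessary without Slater's condition?
- What is the minimax rate when the only comparator is $x^*$? We proved the network term necessary for this comparator, but proved the term $\sqrt{(1+p)T}$ necessary only for general feasible comparators.
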